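\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sZ}{\mathsf Z}

\title{\bf Inner-Product Image Watermarks Have Positive Rate under a Connected Group of Projective Distortions Exactly When the Group Is Commutative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many image watermarks are read through inner products with stored patterns. The recent ADD method uses the sign of one such product per bit, but its theory covers only undistorted images. We determine when decoders of this kind can carry a payload proportional to the number $D$ of pixels under geometric distortion. Images have bounded mean-square pixel value and are marked at a fixed signal-to-noise ratio. They are then moved by an unknown small element of a connected Lie group of projective maps, resampled, and corrupted by Gaussian noise. If the group is commutative, a suitable ADD watermark carries $\Theta(D)$ bits at any prescribed bit accuracy below one, without resynchronization. If it is not, every encoder, combined with any decoder that reads each bit from a bounded number of fixed inner products, carries only $O(D/\log D)$ bits at any fixed accuracy above chance. For commutative groups and payloads above roughly $D^{3/4}$, we find the optimal error of linear schemes under worst-case additive interference, up to a logarithmic factor. It decays only polynomially in the energy per bit. In the same range, minimizing ADD's hinge or logistic objective over a continuous range of distortions gives accuracy tending to $1/2$, even when an almost error-free ADD watermark exists.
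\end{abstract}

\noindent{\it Keywords:} Multi-bit Watermarking, Geometric Distortion, Capacity, Surrogate Loss

\section{Introduction}\label{sec:intro}

A multi-bit watermark can establish the origin of an image only if its message survives ordinary editing. Geometric edits are a persistent difficulty \citep{bistron}. A slight rotation or crop leaves the content intact, yet destroys the alignment on which a spread-spectrum decoder \citep{cox} relies.

\citet{luo} report that a very simple method, Add, Dot, Decode (ADD), withstands such edits at a payload of $48$ bits. It adds $\sum_k m_k\bm w_k$ to the image and reads bit $k$ from the sign of the inner product with $\bm w_k$. The patterns $\bm w_k$ are trained on distorted images, but the accompanying theory replaces every distortion by the identity. This leaves open which distortions such a decoder can resist, whether its payload can grow with the resolution, and whether training finds the best patterns.

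Earlier work handles geometry in other ways. One can take Fourier--Mellin magnitudes \citep{oruanaidh}, use a quadratic detector \citep{moulin}, or locate a template and undo the distortion \citep{pereira,larkin}. \citet{merhav} proves that exhaustive search over the distortions is asymptotically optimal for detection. \citet{petrov} study capacity under linear transformations and argue that learned methods use little of it, and \citet{yeh} analyze the lack of invariance of latent watermarks. The closest result on fixed linear decoders comes from classification. \citet{farrell} show that a linear readout that must be correct under \emph{every} element of a compact group can use only the invariant subspace; see also \citet{singla} for shifts. This suggests that ADD should carry about $\sqrt D$ bits under rotation, and almost none under shifts.

We show that, when performance is measured by bit accuracy, the deciding property is commutativity. In the model of Section~\ref{sec:formulation}, ADD carries $\Theta(D)$ bits under every commutative connected group of projective maps. Under a noncommutative one, no scheme with a bounded number of fixed inner products per bit has positive rate. This holds even if the encoder is a neural network and the inner products are processed arbitrarily. Thus, whenever any scheme in this large class has positive rate, its simplest member does too.

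The positive result rests on the difference between the mean of a correlation and its typical sign. The correlation of a high-frequency pattern with its displaced copy averages to nearly zero. It can still be positive for $99\%$ of displacements, if it is very negative on the rest. We arrange for different bits to have independent exceptional sets, so that any given distortion damages few bits. A sign decoder ignores the depth of these rare failures, whereas a convex loss charges for it in full. This leads to two further results for large payloads: nearly matching polynomial bounds on the optimal error, and the failure of the ADD training objective.

Section~\ref{sec:formulation} sets up the model and Section~\ref{sec:method} gives the construction. Section~\ref{sec:theory} states the theorems and Section~\ref{sec:conclusion} concludes. All proofs are in the supplementary material that follows the references. The work is theoretical, and the constants are not optimized.

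\section{Problem Formulation of Watermarking under Geometric Distortion}\label{sec:formulation}

Divide $Q=[-\frac12,\frac12]^2$ into $D=N^2$ equal squares $Q_p$, indexed by their centers $p$. An image $\bm x\in\R^D$ is regarded as a step function that vanishes outside $Q$. Moving it by a map $g$ and averaging over each pixel gives $A_g\bm x$, where
\[
A_g(p,q)=D\cdot\operatorname{area}(Q_p\cap gQ_q).
\]
For a shift, this is bilinear interpolation.

\begin{assumption}\label{asp:group}
$G$ is a nontrivial connected Lie subgroup of the projective group $\mathrm{PGL}_3(\R)$, with Lie algebra $\mathfrak g$ carrying a fixed norm. The distortion lies in $G_\delta=\{\exp\sX:\sX\in\mathfrak g,\ |\sX|\le\delta\}$, where $\delta>0$ is fixed and at most a constant $\delta_0(G)$.
\end{assumption}

\begin{example}[Commuting edits]
The shifts form a commutative group. So do rotations about the center composed with central crops, where the cropped image is resized to its original dimensions.
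\end{example}

\begin{example}[Noncommuting edits]
Cropping at an arbitrary position and resizing combines a zoom with a shift, and these do not commute. Rigid motions, affine maps and perspective maps also form noncommutative groups.
\end{example}

The message $\bm m$ is uniform on $\{\pm1\}^K$. An encoder adds a signal $\bm y(\bm x,\bm m)$ with $\E_{\bm m}\|\bm y(\bm x,\bm m)\|^2\le P$ for every $\bm x$. A fixed peak signal-to-noise ratio (PSNR) corresponds to $P$ proportional to $D$. The verifier receives
\begin{equation}\label{eq:channel}
\bm x'=A_g\big(\bm x+\bm y(\bm x,\bm m)\big)+\bm b+\sigma\bm n,
\qquad \bm n\sim\mathcal N(0,\mathbf I_D),\quad\sigma>0.
\end{equation}
Here $\bm b$ is an additive disturbance, such as a brightness change or an overlay. Pixel values are not clipped.

An \emph{environment} is a law of $(\bm x,\bm b,g)$ with $g\in G_\delta$ and $\E(\|\bm x\|^2+\|\bm b\|^2)\le\tau^2D$. Nothing else is assumed about the images. We call the environment \emph{diffuse} if $g$ is independent of $(\bm x,\bm b)$ and has density at most a fixed constant $C_{\rm d}\ge1$ with respect to normalized right Haar measure on $G_\delta$. This describes distortion parameters drawn from continuous ranges, whereas \citet{luo} formally use a finite list of operators.

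We consider three nested classes of schemes.
\begin{enumerate}[label=\arabic*)]
\item An \textbf{$r$-dot scheme} has an arbitrary encoder and outputs $\widehat m_k=\psi_k(U_k^\top\bm x')$. The matrices $U_k\in\R^{D\times r}$ do not depend on the image, and $\psi_k:\R^r\to\{\pm1\}$ is any measurable function.
\item A \textbf{linear scheme} has $\bm y=W\bm m=\sum_km_k\bm w_k$ and $\widehat m_k=\operatorname{sign}\ip{\bm u_k}{\bm x'}$ for fixed vectors $\bm w_k,\bm u_k$. The energy constraint becomes $\sum_k\|\bm w_k\|^2\le P$.
\item An \textbf{ADD scheme} is a linear scheme with $\bm u_k=\bm w_k$.
\end{enumerate}
A scheme may depend on a shared random key, provided that the energy constraint holds for every key. The key, $\bm m$, $\bm n$ and $(\bm x,\bm b,g)$ are independent. We write $\err_k=\PP(\widehat m_k\ne m_k)$ and $\err=K^{-1}\sum_k\err_k$, so the expected bit accuracy is $1-\err$.

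\section{An ADD Watermark for Commuting Distortions}\label{sec:method}

\subsection{Overview}

Commuting distortions look like translations in suitable coordinates. The following condition states this on the pixel grid.

\begin{assumption}\label{asp:chart}
$\mathfrak A$ is a set of nonnegative $D\times D$ matrices with row and column sums at most $C_0$, where $C_0\ge1$. There are disjoint pixel sets $I_1,\dots,I_J$ of size at least $D/(C_0J)$, and a map $\Phi:\bigcup_iI_i\to\R^2$ sending at most $C_0$ pixels into any unit disc. For every $A\in\mathfrak A$ and every $i$:
\begin{enumerate}[label=(\roman*)]
\item $\sum_{p,q\in I_i}A(p,q)\ge|I_i|/C_0$;
\item there is $t\in\R^2$ such that $|\Phi(q)-\Phi(p)-t|\le C_0$ whenever $p,q\in I_i$ and $A(p,q)\ne0$.
\end{enumerate}
\end{assumption}

In these coordinates we use quasiperiodic patterns with the autocorrelation given by the next lemma. Write $\mathbb T^3=\R^3/\mathbb Z^3$ and $\mathrm e(t)=e^{2\pi it}$. On $\mathbb T^3$ and $\mathbb Z^3$ we use the maximum norm.

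\begin{lemma}[A mostly positive autocorrelation with mean zero]\label{lem:profile}
There are absolute constants $c,C>0$ with the following property. For $0<\rho\le1/100$ there is a function $h(t)=\sum_{j\in\mathbb Z^3}a_j\,\mathrm e(j\cdot t)$ with
\[
a_0=0,\qquad 0\le a_j=a_{-j}\le C\rho^3(1+\rho|j|)^{-7},\qquad\sum_ja_j=1,
\]
and a set $B\subset\mathbb T^3$ of at most $C\log(1/\rho)$ points, each at distance at least $1/4$ from $0$, such that $h(t)\ge c\rho^3$ whenever $\operatorname{dist}(t,B)\ge2\rho$.
\end{lemma}

\subsection{Construction and deployment}

Algorithm~\ref{alg:key} generates the watermark without using any training images. Embedding and decoding are those of ADD, so neither step uses $\Phi$ or estimates the distortion.

\begin{algorithm}[htb]
\caption{Watermark generation}\label{alg:key}
\begin{algorithmic}[1]
\Require $K$, $P$, the data of Assumption~\ref{asp:chart}, and $\gamma\in(0,10^{-6}]$.
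\State Set $\rho=\gamma^{1/3}$ and take $(a_j)$ from Lemma~\ref{lem:profile}.
\For{$k=1,\dots,K$, independently}
\State Draw $I$ uniformly from $I_1,\dots,I_J$.
\State Draw $\xi_1,\xi_2,\xi_3$ independently from a fixed smooth density supported in the unit disc, and set $\Xi z=(\rho/C_0)(\xi_1\cdot z,\ \xi_2\cdot z,\ \xi_3\cdot z)$.
\State Draw $\zeta_j$, $j\ne0$, uniformly on the unit circle, independently except that $\zeta_{-j}=\overline{\zeta_j}$.
\State Set $v_k(p)=|I|^{-1/2}\sum_{j\ne0}\sqrt{a_j}\,\zeta_j\,\mathrm e(j\cdot\Xi\Phi(p))$ for $p\in I$, and $v_k(p)=0$ otherwise.
\State Set $\bm w_k=\sqrt{P/(2K)}\,\bm v_k$.
\EndFor
\State If $\sum_k\|\bm w_k\|^2>P$, start again. Otherwise return $\bm w_{1:K}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

Assumption~\ref{asp:group} is in force whenever $G$ is mentioned, and $D$ is then taken sufficiently large. Unless stated otherwise, this lower bound on $D$ and the positive constants $c,C$ depend only on $G$, $\delta$ and $C_{\rm d}$. Several results involve the threshold
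\[
K_\star=(P/\sigma^2)^{1/2}D^{1/4}(\log D)^{3/2},
\]
which is of order $D^{3/4}(\log D)^{3/2}$ at fixed PSNR and noise level.

\subsection{When a positive rate is possible}

\begin{theorem}[Commutativity decides the rate]\label{thm:main}
Fix $\sigma,\tau>0$, $0<\alpha\le\tau^2$, $0<\eta<1/2$ and an integer $r\ge1$, and let $P=\alpha D$. Let $K_r$ be the largest $K\le D$ for which some $r$-dot scheme has $\err\le\eta$ in every environment. Define $K_{\rm ADD}$ in the same way for ADD schemes. Then, with constants that may also depend on the fixed parameters:
\begin{enumerate}[label=(\roman*)]
\item if $G$ is commutative, $K_r\ge K_{\rm ADD}\ge cD$;
\item if $G$ is not commutative, $K_{\rm ADD}\le K_r\le CD/\log D$.
\end{enumerate}
\end{theorem}

The next two subsections give quantitative forms of the two parts.

\subsection{Commutative groups: the optimal error}

\begin{theorem}[Error of the constructed watermark]\label{thm:upper}
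Under Assumption~\ref{asp:chart}, use the watermark of Algorithm~\ref{alg:key}, with any $A\in\mathfrak A$ in place of $A_g$ in \eqref{eq:channel}. For all fixed $\bm x,\bm b,\bm m$ and $k$,
\[
\PP(\widehat m_k\ne m_k)\le C\left[\gamma\log\frac1\gamma
+\frac1{\gamma^2}\left(\frac{K+J}{D}+\frac{K(\|\bm x\|^2+\|\bm b\|^2)}{PD}\right)
+\exp\left(-\frac{c\gamma^2P}{K\sigma^2}\right)\right],
\]
where $c,C$ depend only on $C_0$. If $G$ is commutative, then $\{A_g:g\in G_\delta\}$ satisfies Assumption~\ref{asp:chart} with $J\le\sqrt D$ and $C_0=C_0(G)$.
\end{theorem}

\begin{remark}[Large and combined distortions]
Assumption~\ref{asp:chart} does not require small distortions. For shifts by up to $90\%$ of the width, take $J=1$, all pixels, and $\Phi(p)=Np$. For rotations by up to $170^\circ$ composed with zooms in $[\frac12,2]$, take the half annulus $\frac1{16}\le|p|\le\frac12$, $p_2>0$, and $\Phi(p)=N(\log|p|,\arg p)$. In both cases one may also apply a blur of bounded pixel radius, a contrast factor in $[\frac12,2]$, and any erasure that preserves condition (i).
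\end{remark}

\begin{remark}[Recovering a whole message]
The bound holds for each message. By Markov's inequality, more than $K/10$ bits are wrong with probability at most ten times that bound. For large $K$, a binary code of rate $1/4$ corrects $K/10$ errors by the Gilbert--Varshamov bound. So for commutative $G$, at fixed PSNR and noise level, $\Theta(D)$ information bits can be recovered exactly with any prescribed probability below one.
\end{remark}

\begin{theorem}[Optimal error of linear schemes]\label{thm:law}
Let $G$ be commutative and $P\le\tau^2D$, and suppose that
\[
\varepsilon:=\left(\frac{K\tau^2}{P}\right)^{1/3}+\left(\frac{K\sigma^2}{P}\right)^{1/2}\le\frac12.
\]
\begin{enumerate}[label=(\roman*)]
\item \textbf{Upper bound.} If $K\ge\sqrt D$, a single ADD scheme has $\err\le C\varepsilon\log^{3/2}(1/\varepsilon)$ in every environment.
\item \textbf{Lower bound.} If $K\ge CK_\star$, there is a diffuse environment in which every linear scheme has $\err\ge c\varepsilon$. Moreover, in every diffuse environment, every linear scheme has $\err\ge c(K\sigma^2/P)^{1/2}$.
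\end{enumerate}
\end{theorem}

The first environment in (ii) uses a rare but strong disturbance $\bm b$, as in pulsed jamming \citep{simon}. The second bound in (ii) holds even when $\bm x=\bm b=0$.

\textbf{Practical implication for $P$.} In the undistorted Gaussian model of \citet{luo}, the bit error falls exponentially in $P/K$. In the range of Theorem~\ref{thm:law}, an arbitrarily small fixed interval of rotation angles reduces this to a power law. Separate decoding patterns $\bm u_k$, or knowledge of the environment, improve the worst-case error by at most a logarithmic factor.

\subsection{Noncommutative groups: vanishing rate}

\begin{theorem}[Limits of fixed inner products]\label{thm:noncomm}
Let $G$ be noncommutative and let the environment be diffuse.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Arbitrary encoders.} If $K\le D$ and $P\le C_1\sigma^2D$, every $r$-dot scheme satisfies
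\[
\err\ge\frac12-C\left(\frac{r^2D}{K\log D}\right)^{1/4}.
\]
The constants may depend on $C_1$, but not on $r$.
\item \textbf{Linear schemes.} A linear scheme with $\err\le1/50$ has $K\le CK_\star$.
\end{enumerate}
\end{theorem}

At any positive rate, the accuracy therefore tends to $1/2$ as long as $r=o(\sqrt{\log D})$. The proof first shows that a noncommutative group spreads each decoding pattern over many directions, apart from a small exceptional subspace. The average response of the decoder can then be estimated from a much noisier copy of the watermark, which holds too little information. This last step follows the plan of the bound of \citet{katz} for locally decodable codes.

\textbf{Practical implication for decoder design.} Shifts and zooms each allow a positive rate, but their combination does not. Testing distortions one at a time can hide this gap. The theorem does not restrict decoders that first estimate $g$ and then choose their inner products, so it explains why such a step is useful.

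\subsection{The training objective misses these watermarks}

For the channel \eqref{eq:channel}, the population objective of \citet{luo} is
\[
\mathcal L(W)=\E\sum_{k=1}^KV\big(m_k\ip{\bm w_k}{\bm x'}\big)+\beta\sum_{k=1}^K\|\bm w_k\|^2,
\]
where $V(t)=(1-t)_+$ or $V(t)=\log(1+e^{-t})$.

\begin{theorem}[Collapse of hinge and logistic training]\label{thm:train}
Fix $G$ and $\sigma>0$. Consider a sequence of diffuse environments with $D\to\infty$ and $K/K_\star\to\infty$, and any values $\beta\ge0$. If $\sum_k\|\bm w_k\|^2\le P$ and $\mathcal L(W)\le\mathcal L(0)$, then the ADD scheme with watermark $W$ has $\err\to1/2$. In particular, this holds for every minimizer of $\mathcal L$ under the energy constraint.
\end{theorem}

\textbf{Practical implication for $\beta$.} Take rotations, $P=\alpha D$ with $\alpha\le\tau^2$, and $K=\lfloor D^{0.9}\rfloor$. Theorem~\ref{thm:law} gives an ADD watermark whose accuracy tends to $1$. Exact minimization of $\mathcal L$ under the same budget shrinks most of the $\bm w_k$ to zero and gives accuracy tending to $1/2$, however $\beta$ is tuned. This concerns large payloads and does not conflict with the reported results at $48$ bits.

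\section{Conclusion}\label{sec:conclusion}

For small distortions from a connected projective group, at fixed PSNR and Gaussian noise level, a bounded number of fixed inner products per bit supports a positive rate exactly when the group is commutative. In that case the ADD architecture suffices, but its training objective fails at large payloads.

Two questions remain. First, we have not determined the exact order of the payload for noncommutative groups, and neither bound in Theorem~\ref{thm:noncomm} is claimed to be tight. Second, the construction treats linear distortions chosen independently of the key. JPEG compression, clipping, and attacks that estimate the watermark need further analysis.

\section*{Use of Generative AI Tools}
This manuscript, including its proofs, was written by Claude (Anthropic).

\begin{thebibliography}{99}
\bibitem[Alon and Roichman(1994)]{alon} Alon, N. and Roichman, Y. (1994). Random Cayley graphs and expanders. \emph{Random Structures \& Algorithms} 5, 271--284.
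\bibitem[Bistro\'n and Piotrowski(2026)]{bistron} Bistro\'n, M. and Piotrowski, Z. (2026). What limits robustness in deep image watermarking: an analysis of mechanisms and their scaling across capacities. arXiv:2609.01050.
\bibitem[Cox et~al.(1997)]{cox} Cox, I. J., Kilian, J., Leighton, F. T. and Shamoon, T. (1997). Secure spread spectrum watermarking for multimedia. \emph{IEEE Trans. Image Processing} 6, 1673--1687.
\bibitem[Farrell et~al.(2022)]{farrell} Farrell, M., Bordelon, B., Trivedi, S. and Pehlevan, C. (2022). Capacity of group-invariant linear readouts from equivariant representations. \emph{ICLR}. arXiv:2110.07472.
\bibitem[Folland(1995)]{folland} Folland, G. B. (1995). \emph{A Course in Abstract Harmonic Analysis}. CRC Press.
\bibitem[Howe and Tan(1992)]{howe} Howe, R. and Tan, E. C. (1992). \emph{Non-Abelian Harmonic Analysis}. Springer.
\bibitem[Katz and Trevisan(2000)]{katz} Katz, J. and Trevisan, L. (2000). On the efficiency of local decoding procedures for error-correcting codes. \emph{STOC}, 80--86.
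\bibitem[Larkin et~al.(2012)]{larkin} Larkin, K. G., Fletcher, P. A. and Hardy, S. J. (2012). Tenacious tagging of images via Mellin monomials. arXiv:1208.5842.
\bibitem[Luo and Ding(2026)]{luo} Luo, A. and Ding, J. (2026). ADD for multi-bit image watermarking. arXiv:2604.11491.
\bibitem[Merhav(2005)]{merhav} Merhav, N. (2005). An information-theoretic view of watermark embedding-detection and geometric attacks. \emph{WaCha}.
\bibitem[Moulin and Malvar(2002)]{moulin} Moulin, P. and Malvar, H. S. (2002). Detection-theoretic analysis of desynchronization attacks in watermarking. Report MSR-TR-2002-24.
\bibitem[\'O Ruanaidh and Pun(1998)]{oruanaidh} \'O Ruanaidh, J. J. K. and Pun, T. (1998). Rotation, scale and translation invariant spread spectrum digital image watermarking. \emph{Signal Processing} 66, 303--317.
\bibitem[Pereira and Pun(2000)]{pereira} Pereira, S. and Pun, T. (2000). Robust template matching for affine resistant image watermarks. \emph{IEEE Trans. Image Processing} 9, 1123--1129.
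\bibitem[Petrov et~al.(2025)]{petrov} Petrov, A., Fernandez, P., Sou\v{c}ek, T. and Elsahar, H. (2025). We can hide more bits: the unused watermarking capacity in theory and in practice. arXiv:2510.12812.
\bibitem[Simon et~al.(1994)]{simon} Simon, M. K., Omura, J. K., Scholtz, R. A. and Levitt, B. K. (1994). \emph{Spread Spectrum Communications Handbook}. McGraw-Hill.
\bibitem[Singla et~al.(2021)]{singla} Singla, V., Ge, S., Basri, R. and Jacobs, D. (2021). Shift invariance can reduce adversarial robustness. \emph{NeurIPS}.
\bibitem[Yeh et~al.(2026)]{yeh} Yeh, C.-H., Yu, K., Tsai, C.-C. and Lu, C.-S. (2026). On the intrinsic limited robustness of latent-based watermarking. arXiv:2610.08178.
\end{thebibliography}

\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

Choose $\delta_0$ so that every product of at most two elements of $G_\delta$ is within $1/10$ of the identity in $C^1([-2,2]^2)$ and has the form $z\mapsto(Mz+t)/(1+\ell\cdot z)$ with $|\ell|\le1/2$. Section~\ref{app:chart} may decrease $\delta_0$ further. For $g\in G_\delta$, the matrix $A_g$ has row sums at most $1$ and column sums at most $2$, so $\|A_g\|\le2$. In all lower bounds we condition on the key and treat the scheme as deterministic.

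\section{Proofs for the Construction}

\subsection{Proof of Lemma~\ref{lem:profile}}

We first choose a small set with small Fourier coefficients, by the random method familiar from \citet{alon}. Let $t_1,\dots,t_d$ be independent and uniform on $\mathbb T^3\setminus[-\frac14,\frac14]^3$. The removed cube has volume $1/8$, so $|\E\cos(2\pi j\cdot t_1)|\le1/7$ for $j\ne0$. By Hoeffding's inequality, the average of $d$ such cosines differs from its mean by more than $1/3$ with probability at most $2e^{-d/18}$. A union bound gives a choice with $d\le C\log(1/\rho)$ for which
\[
\nu=\frac1{2d}\sum_i(\delta_{t_i}+\delta_{-t_i})
\quad\text{satisfies}\quad|\widehat\nu(j)|\le\tfrac12\quad\text{for }0<|j|\le1/\rho.
\]
Let $B$ be the support of $\nu$. Let $\mu$ be the convolution of $\nu$ with the uniform law on $[-\rho/2,\rho/2]^3$. That law has Fourier coefficients of modulus at most $1/\pi$ for $|j|>1/\rho$. Hence $\widehat\mu(j)\in[-\frac12,\frac12]$ for every $j\ne0$.

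Fix a smooth even function $\lambda\ge0$ supported in $[-1,1]^3$ with $\lambda(0)=1$ and $\widehat\lambda\ge0$. A normalized self-convolution of an even bump will do. Let $\Lambda$ be the periodization of $\lambda(\cdot/\rho)$, so that $\widehat\Lambda(j)=\rho^3\widehat\lambda(\rho j)$. Put
\[
h_0=\Lambda-2\Lambda*\mu+\widehat\Lambda(0).
\]
Then $\widehat h_0(0)=0$, and $\widehat h_0(j)=\widehat\Lambda(j)(1-2\widehat\mu(j))\in[0,2\widehat\Lambda(j)]$ for $j\ne0$. The function $\Lambda*\mu$ vanishes at distance more than $3\rho/2$ from $B$. At such points $h_0\ge\widehat\Lambda(0)=\rho^3\int\lambda$. Also $h_0(0)=1+\widehat\Lambda(0)\in[1,2]$. Take $h=h_0/h_0(0)$. \qed

Splitting the second sum below at $|j-j'|=1/\rho$, and using $a_j\le C\rho^3$ on the inner part, we obtain
\begin{equation}\label{eq:sums}
\sum_ja_j(1+\rho|j|)^3\le C,\qquad
\sup_{j'}\sum_{j\ne j'}a_j\big(1+(\rho|j-j'|)^{-2}\big)\le C.
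\end{equation}

\subsection{Proof of the error bound in Theorem~\ref{thm:upper}}

Here constants depend only on $C_0$. The series in Algorithm~\ref{alg:key} converges almost surely and in $L^2$, and $\bm v_k$ is real with $\E\bm v_k=0$ and $\E\|\bm v_k\|^2=1$. By Markov's inequality the last step accepts with probability at least $1/2$. It thus at most doubles any probability, and we ignore it.

Write $\bm v=\bm v_k=\sum_j\sqrt{a_j}\zeta_j\bm f_j$, where $f_j(p)=|I|^{-1/2}\mathrm e(j\cdot\Xi\Phi(p))$ on $I$ and $f_j=0$ elsewhere. We have $\|A\|\le C_0$. Smoothness of the density of $\xi_1$ and the packing condition on $\Phi$ give
\begin{equation}\label{eq:count}
|\E\,\mathrm e(\xi_1\cdot z)|\le C(1+|z|)^{-3},\qquad
\sum_{p'}\big(1+s|\Phi(p)-\Phi(p')|\big)^{-3}\le C(1+s^{-2})\quad(s>0).
\end{equation}

\emph{Step 1: covariance.} Given $I$, the matrix $\E[\bm v\bm v^\top\mid I]$ is supported on $I\times I$. Its $(p,q)$ entry has modulus at most $C|I|^{-1}\sum_ja_j(1+\rho|j||\Phi(p)-\Phi(q)|)^{-3}$. By \eqref{eq:count} and \eqref{eq:sums}, its absolute row sums are at most $C/|I|$. Averaging over the $J$ disjoint sets yields
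\begin{equation}\label{eq:cov}
\E\ip{\bm v}{\bm z}^2\le C\|\bm z\|^2/D\qquad(\bm z\in\R^D).
\end{equation}

\emph{Step 2: the main part of the correlation.} Decompose $\ip{\bm v}{A\bm v}=\Gamma+R$, where
\[
\Gamma=\sum_ja_j\bm f_j^*A\bm f_j=\frac1{|I|}\sum_{p,q\in I}A(p,q)\,h\big(\Xi(\Phi(q)-\Phi(p))\big).
\]
Condition on $I$. When $A(p,q)\ne0$, write $\Phi(q)-\Phi(p)=t+d_{pq}$ with $|d_{pq}|\le C_0$, so that $|\Xi d_{pq}|\le\rho$. If $\operatorname{dist}(\Xi t,B)\ge3\rho$, then Lemma~\ref{lem:profile} and Assumption~\ref{asp:chart}(i) give $\Gamma\ge c_0\gamma$ for a constant $c_0>0$.

Put $s=\rho|t|/C_0$. If $s\le1/5$, the distance condition always holds, since $|\Xi t|\le s$. Otherwise the three coordinates of $\Xi t$ are independent, lie in $[-s,s]$, and have densities at most $C/s$. Their densities modulo $1$ are then bounded by $C$. In either case
\begin{equation}\label{eq:gain}
\PP(\Gamma<c_0\gamma)\le C|B|\rho^3\le C\gamma\log(1/\gamma).
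\end{equation}

\emph{Step 3: the remainder.} We have $R=\sum_{j\ne j'}\sqrt{a_ja_{j'}}\,\zeta_{-j}\zeta_{j'}\,\bm f_j^*A\bm f_{j'}$. Two of the products $\zeta_{-j}\zeta_{j'}$ are orthogonal unless the unordered pairs $\{-j,j'\}$ agree. Applying this to partial sums and using Fatou's lemma,
\[
\E[R^2\mid I]\le2\sum_{j\ne j'}a_ja_{j'}\,\E_\Xi|\bm f_j^*A\bm f_{j'}|^2.
\]
The last expectation equals
\[
\frac1{|I|^2}\sum_{p,q,p',q'\in I}A(p,q)A(p',q')\,
\E_\Xi\,\mathrm e\Big((j'-j)\cdot\Xi(\Phi(p)-\Phi(p'))+j'\cdot\Xi(d_{pq}-d_{p'q'})\Big).
\]
Each expectation here is a product of three factors of modulus at most one, one for each $\xi_i$. Keep the factor in which $j'-j$ has its largest coordinate. By \eqref{eq:count} and the inequality $(1+|z+z'|)^{-1}\le(1+|z'|)/(1+|z|)$, that factor is at most
\[
C(1+\rho|j'|)^3\big(1+\rho|j-j'||\Phi(p)-\Phi(p')|\big)^{-3}.
\]
Summing over $q,q'$, then $p'$, then $p$, gives
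\[
\E_\Xi|\bm f_j^*A\bm f_{j'}|^2\le C|I|^{-1}(1+\rho|j'|)^3\big(1+(\rho|j-j'|)^{-2}\big).
\]
By \eqref{eq:sums}, $\E R^2\le CJ/D$. The same calculation applies to the identity matrix, for which $\Gamma=1$. Hence $\PP(\|\bm v\|^2>2)\le CJ/D$.

\emph{Step 4: decoding.} With $a^2=P/(2K)$,
\[
\frac{m_k\ip{\bm w_k}{\bm x'}}{a^2}
=\Gamma+R+m_k\sum_{l\ne k}m_l\ip{\bm v}{A\bm v_l}
+\frac{m_k}{a}\ip{\bm v}{A\bm x+\bm b}+\frac{m_k\sigma}{a}\ip{\bm v}{\bm n}.
\]
By independence and \eqref{eq:cov}, the third and fourth terms have second moments at most $CK/D$ and $CK(\|\bm x\|^2+\|\bm b\|^2)/(PD)$. Given $\bm v$ with $\|\bm v\|^2\le2$, the last term is Gaussian with variance at most $4K\sigma^2/P$. An error requires that $\Gamma<c_0\gamma$, or that one of the other four terms has modulus at least $c_0\gamma/4$. Now apply \eqref{eq:gain}, Chebyshev's inequality and the Gaussian tail bound. \qed

\subsection{Commutative groups satisfy Assumption~\ref{asp:chart}}\label{app:chart}

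Regard $\mathfrak g$ as a space of commuting smooth vector fields. Commuting fields that are independent at a point are coordinate fields near that point. Below, $\Psi$ is a bi-Lipschitz chart from a subset of $Q$ onto $(-2R_0,2R_0)^2$, with $R_0\le1/2$.

Suppose first that two fields are independent at an interior point of $Q$. Choose $\Psi$ so that they become $\partial_1,\partial_2$. Every field commuting with both has constant coefficients. For small $\delta_0$, each $g\in G_\delta$ therefore acts on $(-3R_0/2,3R_0/2)^2$ as a translation of length at most $R_0/4$. Take $J=1$ and $S_1=(-R_0,R_0)^2$.

Otherwise all fields are parallel at every interior point. Choose $\Psi$ so that one of them becomes $\partial_2$. Every field then has the form $\phi(s_1)\partial_2$, since it commutes with $\partial_2$. For small $\delta_0$, each $g\in G_\delta$ acts as $(s_1,s_2)\mapsto(s_1,s_2+\phi_g(s_1))$ with $|\phi_g|\le R_0/4$ and $|\phi_g'|\le1$. Cut $(-R_0,R_0)^2$ into $J=\lfloor2R_0N/L\rfloor\le N$ equal vertical strips $S_i$, where $L$ is a large constant.

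In both cases set $I_i=\{p:\Psi(p)\in S_i\}$ and $\Phi=N\Psi$. Since $\Psi$ is bi-Lipschitz, the packing condition holds and $|I_i|\le CD/J$. If $A_g(p,q)\ne0$, some $z\in Q_q$ has $gz\in Q_p$. The displacement in the chart varies by $O(1/N)$ over $S_i$, which gives condition (ii).

Finally, shrink $S_i$ about its center by a factor of two. At least $cD/J$ pixels meet the preimage of this smaller rectangle. For $L$ and $N$ large, each such pixel $p$ belongs to $I_i$, and $g^{-1}Q_p$ is covered by pixels of $I_i$. Thus $\sum_{q\in I_i}A_g(p,q)=1$. This gives the size bound and condition (i), and completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Averages over the Distortion Group}

\begin{lemma}\label{lem:avg}
In a diffuse environment, let $\bar A=\E A_g$.
\begin{enumerate}[label=(\alph*)]
\item $\|\bar A\|_F^2\le C\sqrt D\log^2D$.
\item If $G$ is noncommutative, there is a positive semidefinite matrix $T$ with $\tr T\le C\sqrt D\log^3D$ such that
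\[
\E\ip{\bm u}{A_g\bm w}^2\le\|\bm u\|^2\,\bm w^\top T\bm w\qquad(\bm u,\bm w\in\R^D).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be a fixed compactly supported probability measure on $G$, and let $F\ge0$ vanish outside $G_\delta$. Right invariance gives $\int F\,dg=\iint F(g_0g')\,d\nu(g')\,dg_0$, and only $g_0$ in the compact set $G_\delta(\operatorname{supp}\nu)^{-1}$ contribute. Hence
\begin{equation}\label{eq:haar}
\E F(g)\le C\sup_{g_0}\int F(g_0g')\,d\nu(g').
\end{equation}

\emph{Step 1: a flow spends little time in one pixel.} Fix a nonzero $\sZ\in\mathfrak g$, viewed also as a vector field, and put $t_0=\delta/|\sZ|$. For $z\in Q$ and $|t|\le t_0$, the velocity of $e^{t\sZ}z$ is the derivative of the map $e^{t\sZ}$ applied to $\sZ(z)$. It is therefore within $|\sZ(z)|/2$ of $\sZ(z)$, and $|e^{t\sZ}z-e^{t'\sZ}z|\ge|t-t'||\sZ(z)|/2$. So for any disc $O$ of radius $C/N$,
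\begin{equation}\label{eq:time}
\operatorname{meas}\{|t|\le t_0:e^{t\sZ}z\in O\}\le C\omega(z),\qquad
\omega(z):=\min\Big\{1,\frac1{N|\sZ(z)|}\Big\}.
\end{equation}

The field $\sZ$ equals an affine map minus $(\ell\cdot z)z$, for some $\ell\in\R^2$. If $\ell=0$, one of its components is a nonzero affine function. If $\ell\ne0$, its component perpendicular to $\ell$ has the form $s_1s_2+\text{constant}$ in suitable affine coordinates. In both cases $\{z\in Q:|\sZ(z)|\le s\}$ has area at most $Cs\log(2+1/s)$. Consequently
\begin{equation}\label{eq:omega}
\int_Q\omega\le\int_0^1\min\Big\{1,\frac{C\log N}{Ns}\Big\}\,ds\le\frac{C\log^2N}{N}.
\end{equation}

\emph{Step 2: proof of (a).} For an independent copy $\tilde g$ of $g$, we have $\|\bar A\|_F^2=\E\sum_{p,q}A_g(p,q)A_{\tilde g}(p,q)$. Column $q$ contributes at most $2$. It contributes nothing unless $gQ_q$ and $\tilde gQ_q$ meet a common pixel, in which case $|gz-\tilde gz|\le C/N$ throughout $Q_q$. Thus
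\[
\|\bar A\|_F^2\le2D\int_Q\PP(|gz-\tilde gz|\le C/N)\,dz.
\]
Fix $\tilde g$ and apply \eqref{eq:haar}, with $\nu$ the law of $e^{t\sZ}$ for $t$ uniform on $[-t_0,t_0]$. The relevant maps $g_0$ are uniformly bi-Lipschitz, so \eqref{eq:time} bounds the probability by $C\omega(z)$. Now use \eqref{eq:omega}.

\emph{Step 3: decay of correlations.} Let $\pi(g)f=|\operatorname{Jac}g^{-1}|^{1/2}f\circ g^{-1}$. This is a strongly continuous unitary representation of $G$ on $L^2(\R^2)$. For noncommutative $G$, we claim that there are a nonzero $\sZ\in\mathfrak g$ and a measure $\nu$ as above such that
\begin{equation}\label{eq:decay}
\int|\ip{f}{\pi(g')f'}|^2\,d\nu(g')\le C\|f\|^2\ip{f'}{(1+|H|)^{-1}f'}\qquad(f,f'\in L^2),
\end{equation}
where $H$ is the self-adjoint operator with $\pi(e^{t\sZ})=e^{itH}$. We use the spectral theorem and Schur orthogonality \citep{folland}. Moving the spectrum of a commutative subgroup is a classical way to obtain such decay; see \citet{howe}.

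Let $\mathfrak h\subset\mathfrak g$ be a noncommutative subalgebra of least dimension. If $\mathfrak h$ is not solvable, it contains a semisimple subalgebra by Levi's theorem, and hence a copy of $\mathfrak{sl}_2(\R)$ or $\mathfrak{su}(2)$. The former contains a two-dimensional noncommutative algebra. So $\mathfrak h$ is either solvable or isomorphic to $\mathfrak{su}(2)$.

If $\mathfrak h\cong\mathfrak{su}(2)$, let $\nu$ be the image of Haar measure under the induced homomorphism $\mathrm{SU}(2)\to G$, and take any nonzero $\sZ\in\mathfrak h$. Write $f_d,f'_d$ for the isotypic components belonging to the irreducible representation of dimension $d$. Schur orthogonality bounds the left side of \eqref{eq:decay} by $\sum_d\|f_d\|^2\|f'_d\|^2/d$. On the $d$th component $|H|\le Cd$, which proves the claim.

If $\mathfrak h$ is solvable, any hyperplane $\mathfrak a\supset[\mathfrak h,\mathfrak h]$ is an ideal, and it is commutative by minimality. Write $\mathfrak h=\R\sX\oplus\mathfrak a$ and choose $\sY_0\in\mathfrak a$ with $\sZ=[\sX,\sY_0]\ne0$. The spectral theorem gives a projection-valued measure $\mathsf E$ on $\mathfrak a^*$ with $\pi(e^{\sY})=\int e^{i\xi(\sY)}d\mathsf E(\xi)$ for $\sY\in\mathfrak a$. Put $\mu_f=\|\mathsf E(\cdot)f\|^2$ and $\mu=\ip{f}{\mathsf E(\cdot)f'}$.

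Majorize the indicator of the unit ball of $\mathfrak a$ by a nonnegative Schwartz function with compactly supported Fourier transform. With $S$ ranging over a tiling of $\mathfrak a^*$ by unit cubes, this gives
\begin{equation}\label{eq:cubes}
\int_{|\sY|\le1}|\ip{f}{\pi(e^{\sY})f'}|^2d\sY
\le C\sum_S|\mu|(S)^2
\le C\iint\mathbf 1\{|\xi-\xi'|\le C\}\,d\mu_f(\xi)\,d\mu_{f'}(\xi'),
\end{equation}
because $|\mu|(S)^2\le\mu_f(S)\mu_{f'}(S)$.

Replacing $f'$ by $\pi(e^{s\sX})f'$ pushes $\mu_{f'}$ forward by $e^{sM}$, where $M=-(\operatorname{ad}\sX|_{\mathfrak a})^\top$. For $s,s'$ in a small fixed interval around $0$, we have $|e^{sM}\xi'-e^{s'M}\xi'|\ge|s-s'||M\xi'|/2$. Also $|\xi'(\sZ)|=|(M\xi')(\sY_0)|\le C|M\xi'|$. So the set of such $s$ with $|\xi-e^{sM}\xi'|\le C$ has measure at most $C/(1+|\xi'(\sZ)|)$. Integrating \eqref{eq:cubes} over $s$ proves \eqref{eq:decay}, with $\nu$ the law of $e^{\sY}e^{s\sX}$.

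\emph{Step 4: return to pixels.} Let $\iota\bm x=N\sum_px_p\mathbf 1_{Q_p}$, an isometry into $L^2(\R^2)$. Then
\[
\ip{\bm u}{A_g\bm w}=\ip{\,|\operatorname{Jac}g^{-1}|^{-1/2}\iota\bm u}{\pi(g)\iota\bm w}.
\]
On $Q$ the Jacobian factor is a bounded constant times $(1+\ell_g\cdot z)^{3/2}$, with $|\ell_g|\le1/2$. The binomial series writes it as $\sum_{i,j\ge0}c_{ij}(g)z_1^iz_2^j$ with $|c_{ij}(g)|\le C$. Apply \eqref{eq:haar} and \eqref{eq:decay} to each function $z_1^iz_2^j\,\iota\bm u$, whose norm is at most $2^{-i-j}\|\bm u\|$. The element $g_0$ in \eqref{eq:haar} only replaces this function by another of the same norm. Minkowski's inequality then gives the bound in (b), with
\[
T=C\operatorname{Re}\big(\iota^*(1+|H|)^{-1}\iota\big).
\]

It remains to bound the trace. For $|t|\le t_0$,
\[
0\le\tr\big(\iota^*\pi(e^{t\sZ})\iota\big)\le2D\operatorname{area}\{z\in Q:|e^{-t\sZ}z-z|\le2/N\}.
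\]
By \eqref{eq:time} and \eqref{eq:omega}, the integral of this over $|t|\le t_0$ is at most $CN\log^2N$. For $L\ge1/t_0$ and real $s$, the Fej\'er kernel satisfies
\[
\mathbf 1\{|s|\le L\}\le2L\int_{|t|\le1/L}(1-L|t|)e^{its}\,dt.
\]
Hence $\tr(\iota^*\mathbf 1\{|H|\le L\}\iota)\le CLN\log^2N$. Finally, $(1+|s|)^{-1}\le C/N+C\sum_LL^{-1}\mathbf 1\{|s|\le L\}$, where $L$ runs over the $O(\log N)$ values $2^i/t_0\le N$ with $i\ge0$. Thus $\tr T\le CN\log^3N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:noncomm}(i)}

Condition on $(\bm x,\bm b)$, which does not change the law of $g$, and write $\bm y(\bm m)$ for the watermark. By changing $\psi_k$, we may assume that $U_k$ has orthonormal columns. Put
\[
\theta=\left(\frac{r^2D}{K\log D}\right)^{1/4},\qquad
s^2=\frac{c_1\sigma^2\theta^2\log D}{r^2}=\frac{c_1\sigma^2D}{\theta^2K},
\]
where $c_1\le1$ is an absolute constant chosen below. We may assume $\theta^2\le c_1$, since otherwise the claim is trivial. Then $s\ge\sigma$, $K\ge D/\log D$ and $\theta\ge(\log D)^{-1/4}$.

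\emph{Step 1: an observation with little information.} Take $T$ from Lemma~\ref{lem:avg}. Let $\Pi$ project onto the span of its eigenvectors with eigenvalue above $D^{-1/4}$, so that $\operatorname{rank}\Pi\le CD^{3/4}\log^3D$. Define
\[
\bm S=\bm y(\bm m)+\bm\zeta,\qquad\bm\zeta\sim\mathcal N(0,\Theta),\qquad\Theta=s^2(D^{-1}\Pi+\mathbf I-\Pi),
\]
with $\bm\zeta$ independent of $\bm m$. For large $D$ we have $\|\Theta^{1/2}T\Theta^{1/2}\|\le s^2D^{-1/4}$. The capacity bound for parallel Gaussian channels gives
\[
I(\bm m;\bm S)\le\frac{\operatorname{rank}\Pi}{2}\log\Big(1+\frac{DP}{s^2}\Big)+\frac{P}{2s^2}
\le CD^{3/4}\log^4D+C\theta^2K\le C\theta^2K.
\]
The bits are independent, so $\sum_kI(m_k;\bm S)\le I(\bm m;\bm S)$. Pinsker's inequality gives $I(m_k;\bm S)\ge\frac12\E(\E[m_k\mid\bm S])^2$. Therefore
\begin{equation}\label{eq:info}
\frac1K\sum_k\E\big|\E[m_k\mid\bm S]\big|\le C\theta.
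\end{equation}

\emph{Step 2: the mean response of the decoder.} Fix $k$ and put $B_g=U_k^\top A_g$. Define
\[
F_g(z)=\E_{\bm n}\psi_k\big(z+B_g\bm x+U_k^\top\bm b+\sigma U_k^\top\bm n\big),\qquad
f_k(\bm y)=\E_gF_g(B_g\bm y).
\]
Then $1-2\err_k=\E[m_kf_k(\bm y(\bm m))]$. As a Gaussian smoothing of a function bounded by $1$, each $F_g$ is bounded by $1$ and is $\sigma^{-1}$-Lipschitz. We will estimate $f_k(\bm y(\bm m))$ from $\bm S$.

\emph{Step 3: deconvolution.} Fix an even Schwartz probability density $\kappa$ on $\R$ whose characteristic function $\chi$ is supported in $[-1,1]$. Let $\Omega=\sqrt r/(\sigma\theta)$ and $a=4s^2\Omega^2\ge4$. Let $\kappa_a$ have Fourier transform $\chi(t)e^{at^2/2}$. Then $\kappa_a*\mathcal N(0,a)=\kappa$. This transform and its second derivative are supported in $[-1,1]$ and bounded by $Ce^a$, so $\|\kappa_a\|_1\le Ce^a$. Since $ra=4c_1\log D$, a small absolute $c_1$ ensures $\|\kappa_a\|_1^r\le D^{1/16}$.

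We have $B_g\Theta B_g^\top\preceq4s^2\mathbf I_r$. Let $\bm n_g\sim\mathcal N(0,4s^2\mathbf I_r-B_g\Theta B_g^\top)$ and set
\[
\widetilde F_g(z)=\E_{\bm n_g}\int_{\R^r}F_g(z+\bm n_g-t/\Omega)\prod_{i=1}^r\kappa_a(t_i)\,dt,\qquad
\widetilde f_k(\bm y)=\E_g\widetilde F_g(B_g\bm y).
\]
Because $B_g\bm\zeta+\bm n_g\sim\mathcal N(0,4s^2\mathbf I_r)$,
\[
\E_{\bm\zeta}\widetilde F_g(z+B_g\bm\zeta)=\int F_g(z-t/\Omega)\prod_i\kappa(t_i)\,dt.
\]
This differs from $F_g(z)$ by at most $C\sqrt r/(\sigma\Omega)=C\theta$. Hence, for every $\bm y$,
\begin{equation}\label{eq:bias}
|\E\widetilde f_k(\bm y+\bm\zeta)-f_k(\bm y)|\le C\theta.
\end{equation}

\emph{Step 4: concentration.} Each $\widetilde F_g$ is Lipschitz with constant $L=D^{1/16}/\sigma$. Applying Lemma~\ref{lem:avg}(b) to the columns of $U_k$,
\[
|\widetilde f_k(\bm y+\bm v)-\widetilde f_k(\bm y)|\le L\,\E_g\|B_g\bm v\|\le L(r\,\bm v^\top T\bm v)^{1/2}.
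\]
By the Gaussian Poincar\'e inequality, a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. So
\[
\operatorname{Var}\widetilde f_k(\bm y+\bm\zeta)\le L^2rs^2D^{-1/4}\le D^{-1/8}\log D\le\theta^2.
\]
With \eqref{eq:bias}, this gives $\E|\widetilde f_k(\bm S)-f_k(\bm y(\bm m))|\le C\theta$. Clipping $\widetilde f_k$ to $[-1,1]$ does not increase this error. Therefore $1-2\err_k\le C\theta+\E|\E[m_k\mid\bm S]|$. Average over $k$ and use \eqref{eq:info}. \qed

\section{Proofs for Linear Schemes}

The first lemma shows that, as measured against the cross-talk from other bits, most patterns can be moved out of any small subspace.

\begin{lemma}\label{lem:extract}
Let $\|W\|_F^2\le P$ and $\kappa>0$, and let $\mathcal V\subset\R^D$ be a subspace of dimension at most $\kappa K$. There are $\bm w_k'\in\mathcal V^\perp$ and $\lambda_k\ge0$ such that
\[
\|\bm w_k'\|^2\le\frac P{\kappa K},\qquad\sum_k\lambda_k^2\le2\kappa K,\qquad
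|\ip{\bm z}{\bm w_k-\bm w_k'}|\le\lambda_k\|W^\top\bm z\|\quad(\bm z\in\R^D).
\]
\end{lemma}

\begin{proof}
At most $\kappa K$ eigenvalues of $W^\top W$ exceed $P/(\kappa K)$. Intersect the span of the remaining eigenvectors with $\{\bm a:W\bm a\perp\mathcal V\}$, and let $\Pi$ project onto the intersection. Then $\tr(\mathbf I-\Pi)\le2\kappa K$. Take $\bm w_k'=W\Pi\bm e_k$ and $\lambda_k=\|(\mathbf I-\Pi)\bm e_k\|$, where $\bm e_k$ is the $k$th basis vector.
\end{proof}

If $\mathcal V$ is spanned by the top $\min\{\lfloor\kappa K\rfloor,D\}$ eigenvectors of a positive semidefinite matrix $M$, then
\begin{equation}\label{eq:top}
\bm w_k'^\top M\bm w_k'\le\frac{P\tr M}{(\kappa K)^2}.
\end{equation}
For $M=\bar A^\top\bar A$, Lemma~\ref{lem:avg}(a) turns this into
\begin{equation}\label{eq:meansmall}
\|\bar A\bm w_k'\|\le\frac{C\sigma K_\star}{\kappa K}.
\end{equation}

Fix a diffuse environment and a linear scheme. We may assume $\|\bm u_k\|=1$, since a zero vector can be replaced by a unit vector or its negative without increasing the error. Call $g$ \emph{clean for bit $k$ at level $s$} if
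\[
\ip{\bm u_k}{A_g\bm w_k}\ge s/2\qquad\text{and}\qquad\|W^\top A_g^\top\bm u_k\|\le3\ip{\bm u_k}{A_g\bm w_k}.
\]

\begin{lemma}\label{lem:clean}
The probability that $g$ is not clean for bit $k$ at level $\sigma$ is at most $11\err_k$.
\end{lemma}

\begin{proof}
Condition on $(\bm x,\bm b,g)$ and put $c_l=\ip{\bm u_k}{A_g\bm w_l}$. Then $m_k\ip{\bm u_k}{\bm x'}=c_k+S$, where
\[
S=\sum_{l\ne k}c_lm_km_l+m_k\ip{\bm u_k}{A_g\bm x+\bm b}+\sigma m_k\ip{\bm u_k}{\bm n}.
\]
This is a weighted sum of independent signs and an independent Gaussian. It is symmetric, has variance $s^2\ge\sigma^2+\sum_{l\ne k}c_l^2$, and satisfies $\E S^4\le3s^4$. The Paley--Zygmund inequality gives $\PP(S<-s/2)\ge\frac12\cdot(\frac34)^2\cdot\frac13>\frac1{11}$. If $c_k>s/2$, then $c_k>\sigma/2$ and $\sum_lc_l^2<5c_k^2$, so $g$ is clean. Thus, when $g$ is not clean, $c_k\le s/2$ and the conditional error exceeds $1/11$.
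\end{proof}

Apply Lemma~\ref{lem:extract} with $\kappa=1/200$. At most $0.36K$ indices have $\lambda_k>1/6$, and at most $K/2$ have $\err_k>2\err$. Fix an index $k$ with neither property, and put $\Gamma(g)=\ip{\bm u_k}{A_g\bm w_k'}$. Then
\begin{equation}\label{eq:witness}
|\Gamma(g)|\le30\sqrt{P/K}\ \text{ for all }g,\qquad
\Gamma(g)\ge\tfrac12\ip{\bm u_k}{A_g\bm w_k}\ge s/4\ \text{ if $g$ is clean at level }s.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:noncomm}(ii)}

Choose $\mathcal V$ as in \eqref{eq:top} with $M=T$. By Lemma~\ref{lem:clean}, $g$ is clean at level $\sigma$ with probability at least $1-22/50>1/2$. By \eqref{eq:witness} and Lemma~\ref{lem:avg}(b),
\[
\sigma^2/32\le\E\Gamma(g)^2\le\bm w_k'^\top T\bm w_k'\le CP\sqrt D\log^3D/K^2.
\]
This is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:law}}

(i) Use Theorem~\ref{thm:upper} with $\gamma=C_2\varepsilon\sqrt{\log(1/\varepsilon)}$, where $C_2$ is a large constant. If $\gamma>10^{-6}$, the claim is trivial. Otherwise the first term of the bound is at most $C\varepsilon\log^{3/2}(1/\varepsilon)$. Since $J\le K$ and $K/D\le K\tau^2/P\le\varepsilon^3$, the second term has mean at most $C\varepsilon^3/\gamma^2\le C\varepsilon$. Since $K\sigma^2/P\le\varepsilon^2$, the third is at most $\varepsilon$.

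(ii) Choose $\mathcal V$ as in \eqref{eq:meansmall}. For $K\ge CK_\star$ we get $\E\Gamma(g)\le\sigma/16$. Suppose that, for some $s\ge\sigma$, $g$ is clean at level $s$ with probability at least $1/2$. By \eqref{eq:witness} and Lemma~\ref{lem:clean}, $\Gamma(g)$ is negative with probability at most $22\err$. Hence
\[
\frac s{16}\ge\E\Gamma(g)\ge\frac s8-660\,\err\sqrt{P/K},
\]
and so
\begin{equation}\label{eq:floor}
\err\ge cs\sqrt{K/P}.
\end{equation}
In any diffuse environment, either $\err>1/44$ or the supposition holds with $s=\sigma$. This proves the second assertion.

For the first assertion, let $g$ be uniform on $G_\delta$ and $\bm x=0$. Independently, let $\bm b\sim\mathcal N(0,\tau^2\mathbf I/\varepsilon)$ with probability $\varepsilon$, and $\bm b=0$ otherwise. This is a diffuse environment. Given that the disturbance is active, the total noise is Gaussian with variance $s^2=\sigma^2+\tau^2/\varepsilon$, and bit $k$ has error at most $2\err/\varepsilon$.

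Lemma~\ref{lem:clean}, applied to this conditional channel, shows that $g$ fails to be clean at level $s$ with probability at most $22\err/\varepsilon$. So either $\err>\varepsilon/44$ or \eqref{eq:floor} holds. One of the two terms defining $\varepsilon$ is at least $\varepsilon/2$, whence $s^2K/P\ge\varepsilon^2/8$. In both cases $\err\ge c\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For (i), take $K=\lfloor c'D\rfloor$ in Theorem~\ref{thm:law}(i). Then $\varepsilon\le(c'\tau^2/\alpha)^{1/3}+(c'\sigma^2/\alpha)^{1/2}$, so the error is at most $\eta$ when $c'$ is small. For (ii), apply Theorem~\ref{thm:noncomm}(i) in any diffuse environment, with $C_1=\alpha/\sigma^2$. It gives $K\le C(\frac12-\eta)^{-4}r^2D/\log D$. \qed

\section{Proof of Theorem~\ref{thm:train}}

Both losses are convex, nonnegative and $1$-Lipschitz, with $V(0)\le1$. Put
\[
\Delta(t)=\tfrac12\big(V(t)+V(-t)\big)-V(0).
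\]
This equals $(|t|-1)_+/2$ for the hinge loss and $\log\cosh(t/2)$ for the logistic loss. In both cases $\Delta$ is even and convex, and $\Delta(t)\ge(|t|-2)_+/2$. For a standard normal variable $n$, the function $d(t)=\min\{1,\E\Delta(\sigma tn)\}$ is nondecreasing and positive on $(0,\infty)$.

Apply Lemma~\ref{lem:extract} with $\kappa=(K_\star/K)^{2/3}$ and $\mathcal V$ as in \eqref{eq:meansmall}. The numbers $\theta_k=\lambda_k+\|\bar A\bm w_k'\|/\sigma$ satisfy
\begin{equation}\label{eq:theta}
\frac1K\sum_k\theta_k\le C(K_\star/K)^{1/3}\longrightarrow0.
\end{equation}

Jensen's inequality over $(\bm x,\bm b,g)$ gives $\mathcal L(W)\ge\sum_k\E V(c_k+S_k)$, where $c_k=\ip{\bm w_k}{\bar A\bm w_k}$ and
\[
S_k=\sum_{l\ne k}\ip{\bm w_k}{\bar A\bm w_l}m_km_l+m_k\ip{\bm w_k}{\E(A_g\bm x+\bm b)}+\sigma m_k\ip{\bm w_k}{\bm n}.
\]
Let $s_k^2=\E S_k^2\ge\sigma^2\|\bm w_k\|^2$. Lemma~\ref{lem:extract} with $\bm z=\bar A^\top\bm w_k$ yields
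\[
|c_k|\le\|\bm w_k\|\,\|\bar A\bm w_k'\|+\lambda_k(|c_k|+s_k).
\]

Suppose $\theta_k\le1/16$. Then $|c_k|\le2\theta_ks_k$. Since $\E S_k^4\le3s_k^4$, H\"older's inequality gives $\E|S_k|\ge s_k/2$, and therefore $s_k\le4+4\E\Delta(S_k)$. By the symmetry of $S_k$,
\[
\E V(c_k+S_k)-V(0)\ge\E\Delta(S_k)-2\theta_ks_k\ge\tfrac12\E\Delta(S_k)-8\theta_k.
\]
Jensen's inequality, conditionally on the Gaussian term, gives $\E\Delta(S_k)\ge d(\|\bm w_k\|)$. Hence
\[
\E V(c_k+S_k)-V(0)\ge\tfrac12d(\|\bm w_k\|)-24\theta_k.
\]
This last inequality also holds when $\theta_k>1/16$, because its left side is always at least $-1$.

Sum over $k$, and use $\mathcal L(W)\le\mathcal L(0)=KV(0)$ together with \eqref{eq:theta}. We obtain $K^{-1}\sum_kd(\|\bm w_k\|)\to0$. So for every $t>0$, the fraction of indices with $\|\bm w_k\|>t$ tends to zero.

Finally, condition on $(\bm x,\bm b,g)$ and on all bits other than $m_k$. The two possible laws of $\bm x'$ are Gaussian with covariance $\sigma^2\mathbf I$, and their means are at most $4\|\bm w_k\|$ apart. Their total variation distance is at most $2\|\bm w_k\|/\sigma$. Thus $|\err_k-\frac12|\le\min\{\frac12,\|\bm w_k\|/\sigma\}$, and averaging over $k$ gives $\err\to1/2$. \qed

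\end{document}
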